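# EXTENDING PSEUDOMONOTONE EQUILIBRIUM PROBLEMS BEYOND THEIR FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid extragradient-cutting algorithms for common solutions of equilibrium problems evaluate each bifunction outside its feasible set, so their hypotheses are imposed on the whole Hilbert space. We ask when data given only on the feasible set can be extended to satisfy such hypotheses. For a convex body $K$, we prove that the following are equivalent: $K$ is strongly convex; the bifunction of every Lipschitz pseudomonotone operator on $K$ extends to a pseudomonotone Lipschitz-type bifunction on the whole space; every such operator has a pseudomonotone extension that is $\frac12$-Hölder on bounded sets. In dimension at least two, the exponent $\frac12$ is optimal for every body, and every body carries a pseudomonotone Lipschitz-type bifunction that does not extend. In contrast, monotone bifunctions that are Lipschitz in the second variable extend from every closed convex set.

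**Keywords:** Equilibrium problem, pseudomonotone operator, Lipschitz-type condition, extension theorem, strongly convex set.

**MSC(2020):** Primary: 47H05, 90C33; Secondary: 52A05, 54C20.

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem for $f:K\times K\to\mathbb R$ asks for $x^*\in K$ with
$$f(x^*,y)\ge0\quad\text{for all }y\in K.$$
An operator $A:K\to H$ gives the bifunction $f_A(x,y)=\langle Ax,y-x\rangle$, whose equilibrium problem is the variational inequality for $A$. The extragradient method of Quoc, Muu and Hien [14] solves pseudomonotone problems of this kind and needs $f$ only on $K\times K$.

The situation changes for common solutions of several problems $(f_i,K_i)$. Following the work of Censor, Gibali, Reich and Sabach [4] on variational inequalities, Hieu [8] introduced a parallel and a cyclic hybrid extragradient-cutting algorithm for this task. Their iterates $x_n$ are projections onto intersections of halfspaces and need not lie in $K_i$, but the next step uses $f_i(x_n,\cdot)$. Accordingly, [8] assumes pseudomonotonicity, a Lipschitz-type inequality, continuity and convexity on all of $H$. The solutions, however, depend only on the values of $f_i$ on $K_i\times K_i$. This leads to the question studied here:

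*If these hypotheses hold on the feasible set, can the data be extended so that they hold on the whole space?*

Separate extension theorems are classical for Lipschitz maps [11] and for monotone operators [13]. Maps that are both Lipschitz and strongly monotone also extend [1, Theorem 8]. Ryu, Taylor, Bergeling and Giselsson [15, Proposition 3] showed with a three-point example that Lipschitz continuity and plain monotonicity cannot always be preserved together. Maximal set-valued pseudomonotone extensions are studied in [3], but maximality gives no continuity.

The closest work is that of De Bernardi and Veselý [6, 7] on quasiconvex functions. They showed that a Lipschitz quasiconvex function on a convex set may have no continuous quasiconvex extension, and they related extendability to rotundity of the set. Those results concern scalar functions and their sublevel sets. A pseudomonotone operator need not have a potential, and we know of no corresponding theorem for operators or for Lipschitz-type bifunctions.

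We answer the question in three parts.

- For Lipschitz pseudomonotone variational inequalities on a convex body, the answer is always yes exactly when the body is *strongly convex* (Theorem 3.10). An explicit formula then gives a bifunction with Lipschitz-type constants $5L/2$, where $L$ is the Lipschitz constant of the operator. Strong convexity is also necessary and sufficient for extension by $\frac12$-Hölder pseudomonotone operators, and this loss of regularity is unavoidable (Corollary 3.11).
- For general pseudomonotone bifunctions, the answer is no on every convex body of dimension at least two, including the ball (Theorem 3.12).
- For monotone bifunctions that are Lipschitz in the second variable, the answer is yes on every closed convex set (Theorem 3.13).

Section 2 fixes the hypotheses and collects auxiliary facts. Section 3 contains the constructions, the counterexamples and the consequences for common solutions.

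## 2. Preliminaries

We write $t_+=\max\{t,0\}$, $\mathbb B(x,r)$ for a closed ball, and $P$ for the metric projection onto $K$. A *convex body* is a bounded closed convex set with nonempty interior. For a bifunction $f$ on a closed convex set $D$, the hypotheses of [8] are as follows.

- **(A1)** $f(x,y)\ge0$ implies $f(y,x)\le0$, for $x,y\in D$.
- **(A2)** There are $c_1,c_2>0$ such that, for $x,y,z\in D$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$
- **(A3)** $f$ is weakly continuous on $D\times D$.
- **(A4)** $f(x,\cdot)$ is convex and subdifferentiable on $D$ for each $x\in D$.

Conditions (A1) and (A2) give $f(x,x)=0$. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $D\times D$. An operator $A$ is *pseudomonotone* if $f_A$ satisfies (A1). This property survives multiplication of $A$ by a positive function. If $A$ is $L$-Lipschitz, then $f_A$ satisfies (A2) with $c_1=c_2=L/2$, because
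$$f_A(x,y)+f_A(y,z)-f_A(x,z)=\langle Ax-Ay,y-z\rangle.$$

In infinite dimensions, (A3) fails even for $f_A$ with $A$ the identity on the unit ball. We therefore use:

- **(A3′)** $f$ is uniformly continuous on bounded subsets of $D\times D$.

By weak sequential compactness, (A3) implies (A3′), and the two agree in finite dimensions. An *admissible extension* of $f:K\times K\to\mathbb R$ is an extension to $H\times H$ satisfying (A1), (A2), (A3′) and (A4) on $H$. Our negative results thus apply to (A3) as well.

An admissible extension $\tilde f$ is bounded on bounded sets. By convexity, the functions $\tilde f(x,\cdot)$ are then Lipschitz on bounded sets, uniformly for bounded $x$. We also use the fact that a convex function on $H$ which equals an affine function on a nonempty open set majorizes it everywhere.

A nonempty set is *$R$-strongly convex* if it is an intersection of closed balls of radius $R$, and *strongly convex* if this holds for some $R$. Balls and finite-dimensional ellipsoids are examples. A body whose boundary contains a segment is not. The next lemma is well known; compare [16].

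**Lemma 2.1.** *A nonempty closed convex set $K\neq H$ is $R$-strongly convex if and only if, for each $x\notin K$, the vector $n=(x-Px)/\|x-Px\|$ satisfies*
$$\langle n,v-Px\rangle\le-\frac{\|v-Px\|^2}{2R}\quad\text{for all }v\in K.\tag{2.1}$$

*Proof.* Inequality (2.1) says that $K\subset\mathbb B(Px-Rn,R)$, and this ball omits $x$. This proves sufficiency.

Conversely, let $u=Px$, $0<t<1$, $z=u+t(v-u)$ and $\sigma=t(1-t)\|v-u\|^2/(2R)$. If $K\subset\mathbb B(o,R)$, then $\|z-o\|^2\le R^2-2R\sigma$, so $\|z-o\|\le R-\sigma$. Hence $z+\sigma n\in K$, and $t\langle n,v-u\rangle+\sigma\le0$. Divide by $t$ and let $t\to0$. ∎

The following smoothing is the Lasry–Lions regularization [12].

**Lemma 2.2.** *If $r:H\to[0,1]$ is $1$-Lipschitz, there is a differentiable function $\Psi$ with $4$-Lipschitz gradient such that $r^2/2\le\Psi\le2r^2$ and $\|\nabla\Psi\|^2\le8\Psi$.*

*Proof.* Put
$$\Psi_1(y)=\inf_z\{r(z)^2+\|y-z\|^2\},\qquad \Psi(x)=\sup_y\{\Psi_1(y)-2\|x-y\|^2\}.$$
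The inequality $r(y)^2\le2r(z)^2+2\|y-z\|^2$ gives $r^2/2\le\Psi_1\le r^2$, and then $\Psi_1\le\Psi\le2r^2$.

The function $G=\|\cdot\|^2-\Psi_1$ is a finite supremum of continuous affine functions, and
$$\Psi(x)=2\|x\|^2-\min_y\{G(y)+\|y-2x\|^2\}.$$
Thus $\nabla\Psi(x)=2(2p-I)(2x)$, where $p$ is the proximal map of $G/2$. The map $2p-I$ is nonexpansive, so $\nabla\Psi$ is $4$-Lipschitz. Finally, $0\le\Psi(x-\frac14\nabla\Psi(x))\le\Psi(x)-\frac18\|\nabla\Psi(x)\|^2$. ∎

The next lemma is a quantitative form of the first-order condition for pseudomonotonicity in [10].

**Lemma 2.3.** *Let $A$ be pseudomonotone and $1$-Lipschitz on a convex body $K$. If $u,v\in K$ and $A$ has no zero on $[u,v]$, then*
$$\langle Av-Au,v-u\rangle\ge-2\|v-u\|\max_{z\in[u,v]}\frac{|\langle Az,v-u\rangle|}{\|Az\|}.$$

*Proof.* By continuity we may assume $[u,v]\subset\operatorname{int}K$. Let $b=v-u$ and $z\in[u,v]$, and let $b_0$ be the component of $b$ orthogonal to $Az$. For small $s>0$, pseudomonotonicity gives $\langle A(z+sb_0)-Az,b_0\rangle\ge0$. Replacing $b_0$ by $b$ in both places, we obtain
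$$\langle A(z+sb)-Az,b\rangle\ge-2s\|b\|\,\|b-b_0\|.$$
Since $\|b-b_0\|=|\langle Az,b\rangle|/\|Az\|$, this gives the required lower bound for the derivative of the Lipschitz function $t\mapsto\langle A(u+tb),b\rangle$. Integrate over $[0,1]$. ∎

**Lemma 2.4** ([2]; [5, Lemma 2.12]). *Let $F:K\times K\to\mathbb R$ be continuous and monotone, with $F(u,u)=0$ and $F(u,\cdot)$ convex for all $u$. For each $x\in H$ and $\mu>0$ there is a unique $u\in K$ such that $F(u,v)+\mu\langle u-x,v-u\rangle\ge0$ for all $v\in K$.*

## 3. Main results

We begin with two extensions of an $L$-Lipschitz pseudomonotone operator $A:K\to H$, where $L>0$ and $K=\bigcap_{o\in O}\mathbb B(o,R)$ is a strongly convex body.

**Construction 3.1** (Extension as a bifunction). Put $q(x)=\sup_{o\in O}\{\|x-o\|^2-R^2\}$ and
$$\tilde f(x,y)=\langle A(Px),y-x\rangle+2L\Big[\big(q(y)-\|y-x\|^2\big)_+-q(x)_+\Big].$$

**Lemma 3.2.** *The bifunction $\tilde f$ is an admissible extension of $f_A$, with $c_1=c_2=5L/2$.*

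*Proof.* The function $q$ is Lipschitz on bounded sets, $q-\|\cdot\|^2$ is convex, and $K=\{q\le0\}$. Hence $\tilde f$ extends $f_A$ and satisfies (A3′) and (A4). The square bracket equals
$$q(y)_+-q(x)_+-\min\{q(y)_+,\|y-x\|^2\},\tag{3.1}$$
so it satisfies (A2) with both constants equal to $1$. Since $A\circ P$ is $L$-Lipschitz, $\tilde f$ satisfies (A2) with the stated constants.

To prove (A1), let $\varrho=\|y-x\|>0$, $s=q(x)_+/\varrho^2$ and $t=q(y)_+/\varrho^2$. If $s+t\ge\frac12$, then (3.1) gives
$$\tilde f(x,y)+\tilde f(y,x)\le L\varrho^2-2L\varrho^2\big(\min\{s,1\}+\min\{t,1\}\big)\le0,$$
and we are done.

Suppose that $s+t<\frac12$. Put $x'=x+2s(y-x)$ and $y'=y+2t(x-y)$. Convexity of $q-\|\cdot\|^2$ yields
$$q(x')\le(1-2s)q(x)+2s\,q(y)-2s(1-2s)\varrho^2\le s\varrho^2(2s+2t-1)\le0.$$
Thus $x'\in K$, and likewise $y'\in K$. As $\|Px-x'\|\le\|x-x'\|=2s\varrho$, we get
$$\tilde f(x,y)=\langle A(Px),y-x\rangle-2Ls\varrho^2\le\langle Ax',y-x\rangle.$$
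Similarly, $\tilde f(y,x)\le\langle Ay',x-y\rangle$. The vector $y'-x'=(1-2s-2t)(y-x)$ is a positive multiple of $y-x$. Hence (A1) follows from the pseudomonotonicity of $A$ at the pair $x',y'$. ∎

The bifunction $\tilde f(x,\cdot)$ may have a kink at $x$ when $x\in\partial K$. A continuous operator must spread this kink over a layer around $K$, and the layer must become thin where $A$ is small. In the next construction its thickness is given by $\Phi$.

**Construction 3.3** (Extension as an operator). Rescale $K$ and $A$ so that $R=L=1$, and fix $\epsilon=10^{-3}$. Define the following functions of $x\in H$:
$$d=\|x-Px\|,\qquad a=A(Px),\qquad r=\min\{1,\|a\|\}.$$
Let $\Phi=\epsilon\Psi$, with $\Psi$ from Lemma 2.2. Then $\nabla\Phi$ is $4\epsilon$-Lipschitz, and
$$\tfrac\epsilon2r^2\le\Phi\le2\epsilon r^2,\qquad\|\nabla\Phi\|\le\sqrt{8\epsilon\Phi}\le4\epsilon r.\tag{3.2}$$
Put $\beta=\max\{\sqrt{(\Phi-d)_+},\,d/2\}$. On $K$, set $T=\tilde A=A$. Outside $K$, set
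$$n=\frac{x-Px}{d},\qquad\rho_1=6(\sqrt d+d),\qquad\rho_2=\frac d\beta\in(0,2],$$
$$T=a+\rho_1n+\rho_2(n-\nabla\Phi),\qquad\tilde A=\frac{\beta}{\beta+\sqrt d}\,T.$$

We study $T$ along a line $x(t)=x(0)+te$ with $\|e\|=1$. Put $h(t)=\langle Tx(t),e\rangle$, and let primes denote derivatives in $t$.

**Lemma 3.4.** *On $\{t:x(t)\notin K\}$ the function $h$ is locally Lipschitz. At almost every point of this set, either $h'\ge0$, or*
$$d<2\epsilon\|a\|^2\quad\text{and}\quad h'\ge-2|h|/\|a\|.$$

*Proof.* All ingredients of $T$ are locally Lipschitz outside $K$, and hence differentiable for almost every $t$. Fix such a $t$ and put
$$\xi=(Px)',\quad\zeta=e-\xi,\quad\theta=\langle n,e\rangle,\quad\omega=\theta-\Phi',\quad Q=\|\xi\|^2+\frac{\|\zeta\|^2}d.$$
Then $h=\langle a,e\rangle+\rho_1\theta+\rho_2\omega$. We have
$$\|a'\|\le\|\xi\|\le1\le\|\xi\|+\|\zeta\|,\qquad|\Phi''|\le4\epsilon.$$
Also $\theta=d'=\langle n,\zeta\rangle$, so $|\theta|\le\|\zeta\|$.

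Applying (2.1) at two nearby points of the line and adding, we get $\langle\zeta,\xi\rangle\ge d\|\xi\|^2$. Differentiating $d\theta=\langle x-Px,e\rangle$ then gives $\theta^2+d\theta'=\langle\zeta,e\rangle\ge dQ$. Consequently,
$$\theta'+\theta^2/d\ge Q,\qquad\theta'\ge\|\xi\|^2,\tag{3.3}$$
and
$$(\rho_1\theta)'\ge\tfrac12\rho_1Q,\qquad\rho_1Q\ge12\|\xi\|\|\zeta\|+6\|\zeta\|^2.\tag{3.4}$$

*Case 1: $\rho_2=2$.* Here $\rho_2$ attains its maximum, so $\rho_2'=0$. By (3.3), (3.4) and $\|\xi\|\le\|\xi\|^2+\|\xi\|\|\zeta\|$,
$$h'\ge-\|\xi\|+6\|\xi\|\|\zeta\|+3\|\zeta\|^2+2\|\xi\|^2-8\epsilon\ge(\|\xi\|+\|\zeta\|)^2-8\epsilon>0.$$

*Case 2: $\rho_2<2$.* Near $t$ we have $\beta^2=\Phi-d>0$. Thus $d<2\epsilon\min\{1,\|a\|^2\}$, and $Q\ge\|\xi\|^2+\|\zeta\|^2\ge\frac12$. Differentiation and (3.3) give
$$(\rho_2\omega)'=\rho_2\Big(\frac{\theta\omega}d+\frac{\omega^2}{2\beta^2}+\theta'-\Phi''\Big)\ge\rho_2(Q-4\epsilon)-\frac{\rho_2|\Phi'|}{\sqrt d}\cdot\frac{|\theta|}{\sqrt d}.$$
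By (3.2), $|\Phi'|\le\sqrt{8\epsilon}(\sqrt d+\beta)$. Hence $\rho_2|\Phi'|/\sqrt d\le\sqrt{8\epsilon}(\rho_2+\rho_1)$. Moreover, $|\theta|/\sqrt d\le\sqrt Q\le\sqrt2\,Q$. Therefore
$$(\rho_2\omega)'\ge(1-8\epsilon)\rho_2Q-4\sqrt\epsilon\,(\rho_1+\rho_2)Q.\tag{3.5}$$

Apply Lemma 2.3 to $Px(t)$ and $Px(t+s)$, divide by $s^2$, and let $s\to0$. This gives $\langle a',\xi\rangle\ge-2\|\xi\|\,|\langle a,\xi\rangle|/\|a\|$. Since $e=\xi+\zeta$, it follows that
$$\langle a',e\rangle\ge-3\|\xi\|\|\zeta\|-2\|\xi\|\frac{|\langle a,e\rangle|}{\|a\|}.$$
We now use $|\langle a,e\rangle|\le|h|+(\rho_1+\rho_2)|\theta|+\rho_2|\Phi'|$, together with
$$3\|\xi\|\|\zeta\|\le\frac{\rho_1Q}4,\qquad\frac{2\|\xi\||\theta|}{\|a\|}\le\sqrt{2\epsilon}\,\frac{2\|\xi\|\|\zeta\|}{\sqrt d}\le\sqrt{2\epsilon}\,Q,\qquad\frac{2\|\xi\||\Phi'|}{\|a\|}\le8\epsilon\le16\epsilon Q.$$
Adding the resulting bound for $\langle a',e\rangle$ to (3.4) and (3.5), we obtain
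$$h'\ge-\frac{2|h|}{\|a\|}+\Big(\frac14-6\sqrt\epsilon\Big)\rho_1Q+\big(1-24\epsilon-6\sqrt\epsilon\big)\rho_2Q.$$
Both coefficients in parentheses are positive. ∎

**Lemma 3.5.** *The operators $T$ and $\tilde A$ are pseudomonotone on $H$.*

*Proof.* It suffices to treat $T$. Say that an interval is *good* if $h(t_1)\ge0$ implies $h(t_2)\ge0$ for all $t_1<t_2$ in it. Pseudomonotonicity means that $\mathbb R$ is good for every directed line. The union of two intersecting good intervals is good.

Suppose that $h$ is continuous on a compact interval, locally Lipschitz in its interior, and satisfies $h'\ge-C|h|$ almost everywhere. Then this interval is good. Indeed, $e^{-Ct}h(t)$ is nondecreasing wherever $h<0$, so $h$ cannot pass from zero to a negative value.

By Lemma 3.4, each component of $\{t:x(t)\notin K\}$ is therefore good. The compact interval $\{t:x(t)\in K\}$, if nonempty, is good by hypothesis. It remains to join these intervals at an endpoint $t_0$. Put $u=x(t_0)$.

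If $Au\ne0$, then $\beta(u)>0$. So $T$ is continuous at $u$, and $1/\|a\|$ is bounded near $u$. The preceding argument then applies up to $t_0$.

If $Au=0$, we claim that $\langle Ty,y-u\rangle\ge0$ for all $y\notin K$. This suffices: it gives $h\ge0$ on an exterior half-line following $t_0$, while $h(t_0)=0$ settles a half-line preceding $t_0$.

To prove the claim, evaluate all functions at $y$ and put $\lambda=\|Py-u\|$. We have $\|a\|\le\lambda$, and $\langle a,Py-u\rangle\ge0$ by pseudomonotonicity. Together with (2.1) and (3.2), this gives
$$\langle a,y-u\rangle\ge-\lambda d,\qquad\langle n,y-u\rangle\ge d+\tfrac12\lambda^2\ge\lambda\sqrt d,$$
$$\langle\nabla\Phi,y-u\rangle\le4\epsilon\min\{1,\lambda\}(\lambda+d)\le d+\tfrac12\lambda^2.$$
Hence both $a+\rho_1n$ and $n-\nabla\Phi$ have nonnegative inner product with $y-u$. ∎

**Lemma 3.6.** *The operator $\tilde A$ is $\frac12$-Hölder on bounded sets.*

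*Proof.* Fix a bounded set, and let $C$ denote constants depending on it. Put
$$V_1=a+\rho_1n,\qquad V_2=\sqrt d\,(n-\nabla\Phi),\qquad Z=\beta+\sqrt d,$$
with $V_1=A$ and $V_2=0$ on $K$. The map $w\mapsto w/\sqrt{\|w\|}$ is $\frac12$-Hölder and $I-P$ is Lipschitz. Hence $V_1$, $V_2$, $\beta$ and $Z$ are $\frac12$-Hölder.

Since $a$ is bounded, (3.2) gives $\|a\|\le C\sqrt\Phi\le CZ$. So $V=V_1-V_2$ satisfies $\|V\|\le CZ$.

Let $\gamma=\beta/Z$, with $\gamma=1$ where $Z=0$. Then $0\le\gamma\le1$, $\beta=\gamma Z$ and $\tilde A=V_2+\gamma V$. We have
$$Z(x)|\gamma(x)-\gamma(y)|=\big|\beta(x)-\beta(y)+\gamma(y)\big(Z(y)-Z(x)\big)\big|\le C\|x-y\|^{1/2}.$$
Therefore
$$\|\gamma(x)V(x)-\gamma(y)V(y)\|\le|\gamma(x)-\gamma(y)|\,\|V(x)\|+\|V(x)-V(y)\|\le C\|x-y\|^{1/2}.\qquad∎$$

We turn to the obstructions. From now until Corollary 3.11, $K$ is an arbitrary convex body. An *$(\ell,\delta)$-chord*, with $\ell,\delta>0$, is a segment
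$$[p-5\ell e,\ p+5\ell e]\subset K,\qquad\|e\|=1,$$
for which there is a continuous affine function $\tau$ with $\|\nabla\tau\|=1$, $\tau\ge0$ on $K$, and $\tau\le\delta$ on the segment.

**Lemma 3.7.** *(a) If $K$ is not strongly convex, then for each $\kappa>0$ it has an $(\ell,\kappa\ell^2)$-chord with $\ell\le\kappa$.*

*(b) If $\dim H\ge2$, there is $C$ such that $K$ has an $(\ell,C\ell^2)$-chord for every sufficiently small $\ell$.*

*Proof.* (a) Suppose the conclusion fails for some $\kappa$, and put $t=\min\{1,\kappa/\operatorname{diam}K\}$. For $x\notin K$, let $u=Px$ and $\tau=\langle n,u-\cdot\rangle$, with $n$ as in Lemma 2.1. Given $v\in K\setminus\{u\}$, consider the segment $[u,u+t(v-u)]$. It has $\ell=t\|v-u\|/10\le\kappa$, and the maximum of $\tau$ on it is $t\tau(v)$. Hence $t\tau(v)>\kappa t^2\|v-u\|^2/100$. This is (2.1) with $R=50/(\kappa t)$, a contradiction.

(b) In a plane through an interior point of $K$, take the largest disc in $K$ centered at that point. Let $\varrho$ be its radius. It touches $\partial K$ at a point $v$. Choose an affine $\tau\ge0$ on $K$ with $\tau(v)=0$ and $\|\nabla\tau\|=1$. Then $\tau$ vanishes on the tangent line to the disc at $v$. For small $\ell$, the disc has a chord of length $10\ell$ within distance $25\ell^2/\varrho$ of this line. ∎

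**Lemma 3.8.** *Suppose that $K$ has $(\ell_k,\delta_k)$-chords with $\ell_k\to0$ and $\delta_k/\ell_k\to0$. After passing to a subsequence, there are a Lipschitz pseudomonotone operator $A:K\to H$ and points $u_k,v_k\in K$, $y_k\in H$ such that*
$$\|y_k-v_k\|=10\delta_k,\quad\|u_k-y_k\|\le3\ell_k,\quad\langle Au_k,y_k-u_k\rangle\ge0,\quad\langle Av_k,u_k-y_k\rangle\ge\ell_k^2.\tag{3.6}$$

*Proof.* Let $p_k,e_k,\tau_k$ be the data of the chords. We may assume that $40\delta_k\le\ell_k\le1$ and $p_k\rightharpoonup p$. Put $s_k(x)=\langle e_k,x-p_k\rangle/\ell_k$, choosing the sign of $e_k$ so that $s_k(p)\le0$. For fixed $k$, the supremum of $s_k$ on $\mathbb B(p_j,5\ell_j)$ tends to $s_k(p)$ as $j\to\infty$. After a further extraction,
$$s_k\le1\ \text{ on }\mathbb B(p_j,5\ell_j)\quad\text{whenever }j>k.\tag{3.7}$$
Set
$$u_k=p_k+5\ell_ke_k,\qquad v_k=p_k+3\ell_ke_k,\qquad y_k=v_k-10\delta_k\nabla\tau_k.$$
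The first two relations in (3.6) hold.

We first attach a monotone operator to each chord. Let $\eta_k=\delta_k/\ell_k$, $\alpha(s)=\min\{1,(s-1)_+\}$ and $\chi(s)=(s-4)_+^2$. On $K$, define
$$B_k=\eta_k\alpha(s_k)e_k+G_k,\qquad G_k=\tau_k\chi'(s_k)\nabla s_k-\chi(s_k)\nabla\tau_k.$$
Here $G_k$ is the saddle operator of $\tau_k\chi(s_k)$. Since $\tau_k\ge0$ and $\chi$ is convex,
$$\langle G_kx,y-x\rangle\le\tau_k(x)\chi(s_k(y))-\tau_k(y)\chi(s_k(x)).$$
The right side is antisymmetric in $x,y$, so $G_k$ is monotone. Thus $B_k$ is monotone and Lipschitz on $K$. It vanishes where $s_k\le1$, and equals $\eta_ke_k$ where $2\le s_k\le4$. As $s_k(u_k)=5$ and $\tau_k(y_k)\le-9\delta_k$,
$$\langle B_ku_k,y_k-u_k\rangle\ge-3\delta_k-6\tau_k(u_k)+\tau_k(u_k)-\tau_k(y_k)\ge\delta_k.\tag{3.8}$$

Next we add these operators. Let $|\cdot|_*$ be the sum of the supremum norm and the Lipschitz constant on $K$. Choose $\lambda_j>0$ inductively so that $\lambda_j|B_j|_*\le4^{k-j}\lambda_k\eta_k$ for all $k<j$. Put
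$$B=\sum_j\lambda_jB_j,\qquad E_k=\frac1{\lambda_k\eta_k}\sum_{j>k}\lambda_jB_j.$$
Then $B$ is monotone and Lipschitz, and $|E_k|_*\le\frac13$. By (3.7), $B=\lambda_k(B_k+\eta_kE_k)$ on $K\cap\mathbb B(p_k,5\ell_k)$. Hence (3.8) yields
$$\langle Bu_k,y_k-u_k\rangle\ge\lambda_k(\delta_k-\eta_k\ell_k)=0.\tag{3.9}$$

Finally we amplify $B$ near the points $v_k$. On $\mathbb B(v_k,\ell_k)$ we have $2\le s_k\le4$. So these balls are disjoint by (3.7), and $B=\lambda_k\eta_k(e_k+E_k)$ on $K\cap\mathbb B(v_k,\ell_k)$. With $\psi_k(x)=(\ell_k-\|x-v_k\|)_+$, define
$$A=\Big(1+\sum_k\frac{\psi_k}{\lambda_k\eta_k}\Big)B=B+\sum_k\psi_k\,(e_k+E_k).$$
The first expression shows that $A$ is pseudomonotone. In the second, the summands are $2$-Lipschitz and have disjoint supports, so $A$ is Lipschitz.

The third relation in (3.6) follows from (3.9). For the fourth, note that $Av_k=(\lambda_k\eta_k+\ell_k)(e_k+E_kv_k)$ and
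$$\langle e_k+E_kv_k,\ 2\ell_ke_k+10\delta_k\nabla\tau_k\rangle\ge\tfrac43\ell_k-\tfrac{40}3\delta_k\ge\ell_k.\qquad∎$$

**Lemma 3.9.** *Let $\tilde f$ satisfy (A1), (A2), (A3′) and (A4) on $H$, and let $\Omega$ be a ball. There is $C$ with the following property. If $u,v,y\in\Omega$, $\tilde f(u,y)\ge0$, and $\tilde f(v,\cdot)\ge\langle b,\cdot-v\rangle$ on $H$, then*
$$t\langle b,u-y\rangle\le C\big(\|y-v\|+t^2\|u-y\|^2\big)\quad\text{for }0\le t\le1.$$

*Proof.* Put $m=y+t(u-y)$. By (A1), $\tilde f(y,u)\le0$, so $\tilde f(y,m)\le0$ by convexity. Now (A2) gives
$$\langle b,y-v\rangle+t\langle b,u-y\rangle\le\tilde f(v,m)\le\tilde f(v,y)+c_1\|y-v\|^2+c_2t^2\|u-y\|^2.$$
The functions $\tilde f(v,\cdot)$, $v\in\Omega$, have a common Lipschitz constant $M$ on a neighborhood of $\Omega$. Thus $\|b\|\le M$ and $\tilde f(v,y)\le M\|y-v\|$. Since $\Omega$ is bounded, the result follows. ∎

**Theorem 3.10.** *For a convex body $K$ in a real Hilbert space $H$, the following are equivalent.*

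1. *$K$ is strongly convex.*
2. *For every Lipschitz pseudomonotone $A:K\to H$, the bifunction $f_A$ has an admissible extension.*
3. *Every Lipschitz pseudomonotone $A:K\to H$ has a pseudomonotone extension $\tilde A:H\to H$ that is $\frac12$-Hölder on bounded sets.*

*If they hold and $A$ is $L$-Lipschitz, the extension in (2) can be chosen with $c_1=c_2=5L/2$.*

*Proof.* Lemma 3.2 shows that (1) implies (2), with the stated constants. Lemmas 3.5 and 3.6 show that (1) implies (3).

Suppose that (1) fails. By Lemmas 3.7(a) and 3.8, there is an operator $A$ satisfying (3.6) with $\delta_k/\ell_k^2\to0$.

Assume that $\tilde f$ is an admissible extension of $f_A$. Since $K$ has interior points, $\tilde f(x,\cdot)\ge\langle Ax,\cdot-x\rangle$ on $H$ for each $x\in K$. In particular, $\tilde f(u_k,y_k)\ge0$. Lemma 3.9 with $b=Av_k$ gives
$$t\ell_k^2\le C(10\delta_k+9t^2\ell_k^2).$$
Dividing by $\ell_k^2$ and letting $k\to\infty$, we get $t\le9Ct^2$ for all $t\in[0,1]$. This is impossible, so (2) fails.

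If $\tilde A$ is any pseudomonotone extension of $A$, then (3.6) gives $\langle\tilde Ay_k,u_k-y_k\rangle\le0$. Comparison with the last inequality in (3.6) yields
$$\|\tilde Ay_k-\tilde Av_k\|\ge\ell_k/3,\qquad\text{while}\qquad\|y_k-v_k\|=10\delta_k.\tag{3.10}$$
Since $\delta_k=o(\ell_k^2)$, statement (3) fails too. ∎

**Corollary 3.11.** *Let $K$ be any convex body and $\dim H\ge2$. There is a Lipschitz pseudomonotone operator on $K$ such that no pseudomonotone extension of it has modulus of continuity $o(\sqrt t\,)$ on a neighborhood of $K$. In particular, the exponent $\frac12$ in Theorem 3.10 cannot be increased, even for a ball.*

*Proof.* Use Lemmas 3.7(b) and 3.8. Then (3.10) holds with $\delta_k=C\ell_k^2$. ∎

Statement (2) concerns bifunctions that are affine in the second variable. For maxima of just two affine functions, the shape of $K$ no longer helps.

**Theorem 3.12.** *Let $K$ be any convex body and $\dim H\ge2$. There is a bifunction $f$ satisfying (A2)–(A4) on $H$ and (A1) on $K$ whose restriction to $K\times K$ has no admissible extension.*

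*Proof.* We may assume $0\in\operatorname{int}K$. Take orthonormal vectors $e_1,e_2$ and put $Jx=\langle x,e_1\rangle e_2-\langle x,e_2\rangle e_1$. Choose $\varrho>0$ with $u=-\varrho e_2\in\partial K$, and $w\in H$ with $\langle w,u\rangle=1$ and $\langle w,\cdot\rangle\le1$ on $K$. Define
$$g(x,y)=\langle w,y\rangle-1-\langle w,x\rangle^4-\|Jx\|^4,\qquad f(x,y)=\max\{\langle Jx,y\rangle,\ g(x,y)\}.$$
Conditions (A3) and (A4) hold because $J$ has finite rank and $f(x,\cdot)$ is a maximum of two affine functions. Since $s-s^4\le\frac12$ for real $s$, and $\|w-Jx\|^2/(\frac12+\|Jx\|^4)$ is bounded,
$$g(x,y)-\langle Jx,y\rangle\le-\tfrac12-\|Jx\|^4+\|w-Jx\|\,\|y-x\|\le C\|y-x\|^2.$$
Thus $0\le f(x,y)-f_J(x,y)\le C\|y-x\|^2$, which implies (A2).

On $K\times K$ we have $g\le0$, with strict inequality unless $Jx=0$. Hence $f(x,y)\ge0$ implies $\langle Jx,y\rangle\ge0$, and then $f(y,x)\le0$. This proves (A1) on $K$.

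Suppose that $\tilde f$ is an admissible extension. Near $0$ we have $f(u,\cdot)=\langle Ju,\cdot\rangle$. So $\tilde f(u,\cdot)\ge\langle Ju,\cdot-u\rangle$ on $H$.

Let $x=se_1$ with $s>0$ small, and put $\kappa=1+\langle w,e_1\rangle^4$. Then
$$g(x,u)=-\kappa s^4>-\varrho s=\langle Jx,u\rangle.$$
So $f(x,\cdot)=g(x,\cdot)$ on a nonempty open subset of $K$, and $\tilde f(x,\cdot)\ge g(x,\cdot)$ on $H$. For $y=(1+\kappa s^4)u$, this gives $\tilde f(x,y)\ge0$.

Apply Lemma 3.9 to the triple $(x,u,y)$, with $b=Ju=\varrho e_1$ and $t=s^2$. We obtain $\varrho s^3\le C's^4$ for all small $s>0$, a contradiction. ∎

For monotone bifunctions there is no geometric obstruction. The construction below combines the infimal convolution used to extend convex Lipschitz functions [9] with a regularized equilibrium problem that replaces the metric projection.

**Theorem 3.13.** *Let $K$ be any nonempty closed convex set. Let $f:K\times K\to\mathbb R$ be monotone and satisfy (A3′), and (A2) with $c_1=c_2=c$. Suppose that every $f(u,\cdot)$ is convex and $\Lambda$-Lipschitz, with $\Lambda>0$ independent of $u$. Then $f$ has a monotone admissible extension with $c_1=c_2=9c/2$.*

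*Proof.* Put $M=3\Lambda$ and $\varphi(w)=M\|w\|+2c\|w\|^2$. For $x\in H$, apply Lemma 2.4 with $\mu=4c$ to
$$F(u,v)=f(u,v)+M\|x-v\|-M\|x-u\|.$$
We obtain a unique point $u=\pi x\in K$ such that
$$f(u,v)+\varphi(x-v)-\varphi(x-u)\ge2c\|v-u\|^2\quad\text{for all }v\in K.\tag{3.11}$$
Since $M\ge\Lambda$, we have $\pi x=x$ for $x\in K$.

We first show that
$$\|\pi x-\pi x'\|^2\le\tfrac98\|x-x'\|^2.\tag{3.12}$$
Write $u=\pi x$, $u'=\pi x'$, $x-u=\alpha p$ and $x'-u'=\alpha'p'$, with unit vectors $p,p'$. We may assume $\alpha\ge\alpha'\ge0$ and $\alpha>0$. Replace $v$ by $u+t(v-u)$ in (3.11), use convexity of $f(u,\cdot)$, divide by $t$, and let $t\to0$. This gives
$$f(u,v)\ge(M+4c\alpha)\langle p,v-u\rangle.$$
With $\Delta=u-u'$, it follows that $\langle p,\Delta\rangle\ge-\frac13\|\Delta\|$. If $\alpha'>0$, the corresponding inequality at $u'$ and monotonicity give
$$(M+4c\alpha')\langle p',\Delta\rangle\le(M+4c\alpha)\langle p,\Delta\rangle.$$
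Whether or not $\alpha'=0$, the vector $z=\alpha p-\alpha'p'$ therefore satisfies
$$\langle z,\Delta\rangle\ge\frac{M(\alpha-\alpha')}{M+4c\alpha'}\langle p,\Delta\rangle\ge-\tfrac13\|z\|\|\Delta\|.$$
Hence $\|x-x'\|^2=\|\Delta+z\|^2\ge\frac89\|\Delta\|^2$, which is (3.12).

Now define
$$\tilde f(x,y)=\min_{v\in K}\{f(\pi x,v)+\varphi(y-v)\}-\varphi(x-\pi x).$$
This bifunction extends $f$, because $M\ge\Lambda$, and it is convex in $y$. For bounded $x,y$, the minimizers stay bounded, since $f(\pi x,v)\ge-\Lambda\|v-\pi x\|$ and $\varphi$ grows quadratically. Thus (3.12) and (A3′) for $f$ give (A3′) for $\tilde f$, and (A4) follows.

Put $g(x,y)=f(\pi x,\pi y)+\varphi(y-\pi y)-\varphi(x-\pi x)$. Taking $v=\pi y$ shows that $\tilde f\le g$. Since $g$ is monotone, so is $\tilde f$.

For a lower bound, let $u=\pi x$, $u'=\pi y$ and $v\in K$. Condition (A2) at $(u',u,v)$ and monotonicity give
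$$f(u,v)\ge f(u,u')+f(u',v)-3c\|u-u'\|^2-2c\|v-u'\|^2.$$
Adding $\varphi(y-v)$ and using (3.11) at $y$, we conclude that
$$g(x,y)-3c\|\pi x-\pi y\|^2\le\tilde f(x,y)\le g(x,y).$$
The $\varphi$-terms cancel in $g(x,y)+g(y,z)-g(x,z)$. Consequently,
$$\tilde f(x,y)+\tilde f(y,z)-\tilde f(x,z)\ge-4c\big(\|\pi x-\pi y\|^2+\|\pi y-\pi z\|^2\big),$$
and (3.12) completes the proof. ∎

**Remark 3.14.** If $K$ is bounded, the Lipschitz hypothesis in Theorem 3.13 is necessary for an admissible extension, as noted in Section 2.

It is also essential that the extension may be a bifunction rather than an operator. On $K=[-1,1]\times[0,1]$, the operator $A(s,t)=(2st,1-s^2)$ is monotone and Lipschitz, so Theorem 3.13 applies to $f_A$. However, $A$ has no continuous pseudomonotone extension $\tilde A$ to $\mathbb R^2$.

Indeed, $A$ vanishes at $z=(\pm1,0)$. So $\langle\tilde Ay,y-z\rangle\ge0$ for all $y$ and both choices of $z$, and hence $\langle\tilde Ay,y\rangle\ge0$. Taking $y=(0,-t)$ with $t\downarrow0$ contradicts $A(0,0)=(0,1)$. As in [15], the obstruction is a nonconvex zero set.

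**Corollary 3.15.** *Let $H$ be finite-dimensional, and let the problems $(f_i,K_i)$, $i=1,\dots,N$, have a common solution, with $f_i$ defined only on $K_i\times K_i$. Suppose that for each $i$ one of the following holds:*

- *$f_i$ satisfies the hypotheses of Theorem 3.13;*
- *$K_i$ is a strongly convex body and $f_i=f_{A_i}$, with $A_i$ Lipschitz and pseudomonotone on $K_i$.*

*Then the $f_i$ have extensions that satisfy all hypotheses of the convergence theorems for the parallel and cyclic algorithms in [8, Theorems 3.6 and 3.10]. The set of common solutions is unchanged.*

*Proof.* Apply Theorem 3.13 or Theorem 3.10 to each problem, and take the largest of the resulting constants in (A2). Conditions (A3) and (A3′) agree in finite dimensions. Each solution set depends only on the values on $K_i\times K_i$. ∎

**Remark 3.16.** Theorem 3.10 shows that the whole-space hypotheses are a real restriction for Lipschitz variational inequalities on every polytope of dimension at least two, and on strictly convex sets such as $\{(s,t):s^4+t^4\le1\}$. The negative results concern extension of the given data. They do not exclude methods that evaluate each $f_i$ only on $K_i$, for example after a preliminary projection. We have not characterized the unbounded sets having property (2) or (3) of Theorem 3.10.
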